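# LONG-RUN SENSITIVITY OF THE HARVESTED LOTKA–VOLTERRA MODEL: ESCAPE OF MOST LARGE SOLUTIONS AND ASYMPTOTICS OF OPTIMAL HARVESTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Volterra's predator–prey system with bounded almost periodic growth and death rates of positive mean. Under a bounded variation condition and a nondegeneracy condition, we prove that most large initial states generate unbounded solutions: their proportion in $(0,R]^2$ tends to one. The successive outbreaks of these solutions grow geometrically, with an explicit relative entropy as exponent, and Volterra's law of averages fails for them. If the mean growth rate of the prey is positive, the result covers every nonconstant seasonal harvesting policy with two levels of effort, however close the levels are. It also covers every almost periodic policy that is bounded and analytic in a strip, apart from an explicit integrable family. When the maximal harvesting rate of the prey is below its natural growth rate, we further determine the largest terminal value of the stocks at time $T$ up to $O(\log T)$.

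*2020 Mathematics Subject Classification.* 49K40, 34C11, 37N25, 92D25.

*Key words and phrases.* Lotka–Volterra model, harvesting, sensitivity, Fermi acceleration, optimal control problem.

## 1. Introduction

The classical model of a harvested prey $\zeta$ and predator $\xi$ is

$$\dot\zeta=\zeta\,(a_1-b_1\xi-c_1u_1(t)),\qquad \dot\xi=\xi\,(a_2\zeta-b_2-c_2u_2(t)),\tag{1}$$

where the constants are positive and the effort $u=(u_1,u_2)$ takes values in $[0,1]^2$. For a constant effort with $c_1u_1<a_1$, all positive solutions are periodic, and their time averages equal the coexistence equilibrium. This is Volterra's law of averages [19], and it is a natural reason to describe the ecosystem by its equilibria.

Anh, Danh, Duoc and Grace [1], motivated by [18, 20], maximize the value $\mu_1\zeta+\mu_2\xi$ over these equilibria. From their theory of set-valued equilibrium problems they deduce that the approximate solutions of this static problem are Lipschitz continuous in the tolerance and the prices [1, Corollary 4.3]. Two questions about the dynamic model lie behind that result. Does the static description survive a small variation of the effort in time? Does it describe optimal harvesting over a long horizon?

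Earlier work on the first question follows two main lines. For periodic coefficients, bifurcation and topological methods produce periodic solutions, subharmonics and chaotic invariant sets [6, 14, 16]. These are special bounded solutions, and they do not determine the behavior of typical ones. For randomly switched coefficients, solutions are known to leave every compact set [11, 17], but the proofs use the randomness of the environment.

Our main result, Theorem 3.4, concerns typical solutions under deterministic forcing. Let $a=a_1-c_1u_1$ and $d=b_2+c_2u_2$ be almost periodic with positive means $\bar a,\bar d$. Let $p,q$ be the positive almost periodic solutions, given by (3) below, of

$$\dot p=p(a-p),\qquad \dot q=q(q-d).$$

We assume that $a+d$ has uniformly bounded variation on unit intervals, and that the derivative of $p/q$ is rarely small in the sense of (A3) below. Then, for a set of initial states of density one at infinity, the $n$-th population outbreak has size $e^{\kappa n+o(n)}$, where

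$$\kappa=\lim_{T\to\infty}\frac1T\int_0^T\frac{p}{\bar a}\,\log\frac{p/\bar a}{q/\bar d}\,dt>0 .$$

There is no lower bound on the amplitude of the forcing and no arithmetic condition on its frequencies.

The mechanism is a form of exponential Fermi acceleration. The idea that the logarithm of the energy performs a random walk, whose drift is positive by a convexity inequality, comes from the study of moving billiards; see [9], and [13] for a rigorous example. We follow curves of solutions in the manner of the standard pair method, used for maps with growing expansion in [4, 7, 8].

Theorem 4.3 answers the second question when $c_1<a_1$. The optimal value grows linearly in the horizon, with an explicit correction of order $\log^2T$. Nearly optimal trajectories spend most of their time close to extinction.

Section 2 describes large oscillations and their dependence on initial data. Section 3 proves the escape theorem. Section 4 treats seasonal and optimal harvesting, and Section 5 concludes.

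## 2. Preliminaries

With $P=a_2\zeta$ and $Q=b_1\xi$, system (1) becomes

$$\dot P=P(a(t)-Q),\qquad \dot Q=Q(P-d(t)).\tag{2}$$

In this section $a,d$ are bounded measurable functions on $\mathbb R$. All solutions considered are positive. The total $S=P+Q$ satisfies $\dot S=aP-dQ$, so solutions exist for all time. Define

$$\frac1{p(t)}=\int_{-\infty}^t e^{-\int_s^t a}\,ds,\qquad \frac1{q(t)}=\int_t^\infty e^{-\int_t^s d}\,ds.\tag{3}$$

We assume that $|a|,|d|\le L$ and $1/L\le p,q\le L$ for some $L\ge1$. In this section, the positive constants $c$, the constants in $O(\cdot)$ and $\asymp$, and the meaning of "large" depend only on $L$.

The functions $p,q$ are Lipschitz and satisfy $\dot p=p(a-p)$ and $\dot q=q(q-d)$. Hence

$$\int_s^t p=\int_s^t a+O(1),\qquad \int_s^t q=\int_s^t d+O(1),\qquad \rho:=a+d-p-q=\frac{d}{dt}\log\frac pq .\tag{4}$$

Set

$$U=\frac Pp,\quad V=\frac Qq,\quad W=UV,\quad \sigma=\log\frac VU,\quad I=U-\log V,\quad J=V-\log U.$$

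Direct differentiation gives

$$\frac{\dot U}U=p-Q,\quad \frac{\dot V}V=P-q,\quad \dot\sigma=S-p-q,\quad \dot I=q(1-W),\quad \dot J=-p(1-W).\tag{5}$$

**Definition 2.1.** An *outbreak* of a solution is a time $\tau$ with $U(\tau)=V(\tau)>1$. Its *size* is $N=S(\tau)$. Its *window* is $[\tau-h,\tau+h]$, where $h=N^{-1/2}$.

At an outbreak, $P\asymp Q\asymp N$.

**Lemma 2.2.** (a) *On the window of an outbreak $\tau$ of large size $N$, both $S$ and $\dot\sigma$ equal $N(1+O(h))$. The numbers $V(\tau-h)$ and $U(\tau+h)$ are $O(Ne^{-\sqrt N})$, and*

$$\begin{aligned}I(\tau-h)&=N/p(\tau)+O(\sqrt N),& J(\tau-h)&=O(\log N),\\ I(\tau+h)&=O(\log N),& J(\tau+h)&=N/q(\tau)+O(\sqrt N).\end{aligned}\tag{6}$$

(b) *If $S(t)$ is large and $|\sigma(t)|\le S(t)^{1/3}$, then $t$ lies in the window of an outbreak $\tau=t+O(|\sigma(t)|/S(t))$ of size $S(t)+O(|\sigma(t)|)$.*

*Proof.* (a) The first assertion follows from $|\dot S|\le LS$ and (5). It gives $\sigma(\tau\pm h)=\pm\sqrt N+O(1)$. The remaining assertions follow from $S=pU+qV$ and $V=Ue^\sigma$.

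(b) On $[t-1,t+1]$ we have $\dot\sigma\asymp S(t)$ and $\dot S=O(S(t))$. Thus $\sigma$ has a zero $\tau$ with the stated properties. Its distance from $t$ is $O(S(t)^{-2/3})$, which is less than the half-length of its window. □

The next lemma describes the passage from one outbreak to the following one. For constant coefficients, such asymptotics are classical [10].

**Lemma 2.3.** *Let $\tau$ be an outbreak of large size $N$, and put $\eta=\exp(-N^{1/4})$.*

(a) *There is a first outbreak $\tau'>\tau$. Its size $N'$ satisfies $N'\asymp\tau'-\tau\asymp N$, and*

$$\frac N{q(\tau)}=\int_\tau^{\tau'}p+O(\sqrt N),\qquad \frac{N'}{p(\tau')}=\int_\tau^{\tau'}q+O(\sqrt N).\tag{7}$$

(b) *Between the two windows, $W\le\eta$, $U+V=O(N)$, and*

$$I(t)=\int_\tau^tq+O(\log N),\qquad J(t)=\int_t^{\tau'}p+O(\log N).\tag{8}$$

*On this interval, $U\le\eta$ for $t\le(\tau+\tau')/2$, and $V\le\eta$ for $t\ge(\tau+\tau')/2$.*

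(c) *There is a last outbreak before $\tau$, and its size is $\asymp N$.*

*Proof.* By Lemma 2.2, $W(\tau+h)<\eta$. Let $[\tau+h,t^*)$ be the maximal interval on which $W<\eta$. There $\dot I$ and $-\dot J$ lie in $[1/(2L),L]$.

If $W<1$ and $U\ge1$, then $V<1$ and so $U<I$. By this and the symmetric argument,

$$U\le\max\{1,I\},\qquad V\le\max\{1,J\},\qquad J\ge-\log\max\{1,I\}$$

on the interval. Now $J$ decreases at least linearly from a value $O(N)$, while $I$ increases at most linearly. Hence $t^*-\tau=O(N)$ and $U+V=O(N)$. Also $J+L^2I$ is nondecreasing, so $J+L^2I\ge cN$ at $t^*$.

At $t^*$ we have $W=\eta$ and $\dot W\ge0$. By (5), the latter gives $V\le L^2(U+1)$. Multiplying by $V$ yields $V^2\le L^2(1+V)$, so $V=O(1)$. Therefore, at $t^*$,

$$J=V+\log V+N^{1/4}\le N^{1/4}+O(1),\qquad I=U+\log U+N^{1/4}.$$

It follows that $I\asymp U\asymp N$ at $t^*$. In particular, $t^*-\tau\asymp N$ and $\sigma(t^*)=-N^{1/4}+O(\log N)$.

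By Lemma 2.2(b), $t^*$ lies in the window of an outbreak $\tau'>t^*$ of size $\asymp N$. There is no outbreak in $(\tau,\tau')$, because $\sigma$ is strictly monotone on the two windows and $W<1$ between them.

Integrating (5) and using (6) gives (8). Evaluating (8) at the opposite ends of the interval gives (7).

Before the midpoint, $J\ge cN$. If $V\ge1$, then $U\le W\le\eta$. If $V<1$, then $U=e^{V-J}\le\eta$. The bound for $V$ is symmetric.

Finally, (c) follows from (a), since the setting is invariant under reversing time and exchanging $(P,a,p)$ with $(Q,d,q)$. □

A *family* of solutions is one whose initial state is a $C^1$ function of a real parameter $z$. We write $\delta=\partial/\partial z$, taken at fixed time for functions of $(t,z)$.

The equations for $U,V$ have continuous coefficients, so $\sigma$ is $C^1$ in $(t,z)$. By the implicit function theorem, a large outbreak continues as a $C^1$ function $\tau(z)$. The continuation of $\tau'$ remains the next outbreak. Indeed, (7) locates the next outbreak up to $O(\sqrt N)$, and the one after it comes at least $cN$ later.

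Subscripts $\pm$ denote values at the times $\tau\pm h$.

**Definition 2.4.** A family is *transversal* at an outbreak if $\delta J_-\ne0$ and $|\delta I_-|\le|\delta J_-|$.

**Lemma 2.5.** *Let $\tau$ be an outbreak of large size $N$ of a member of a family. Let $\omega$ be the oscillation of $\rho$ on its window.*

(a) *If the family is transversal at $\tau$, then $p(\tau)\,\delta\tau=(1+O(h))\,\delta J_-$, and*

$$\delta I_+=O(|\delta J_-|),\qquad \delta J_+=\frac{N}{p(\tau)q(\tau)}\big(\rho(\tau)+O(h+\omega)\big)\,\delta J_- .$$

(b) *If $\delta\sigma=0$ and $\delta S=1$ at some time in the window, then $\delta I_+=O(1/N)$ and $\delta J_+=1/q(\tau)+O(h)$.*

(c) *At the left end of the next window, $(\delta I,\delta J)$ differs from $(\delta I_+,\delta J_+)$ by $O(N^{-1})(|\delta I_+|+|\delta J_+|)$.*

*Proof.* We have

$$\delta\log U=\frac{\delta S-Q\,\delta\sigma}S,\qquad \delta\log V=\frac{\delta S+P\,\delta\sigma}S.\tag{9}$$

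With $\chi=PQ/S$, the variational equations are therefore

$$\frac d{dt}\delta\sigma=\delta S,\qquad \frac d{dt}\delta S=\frac{aP-dQ}S\,\delta S-(a+d)\chi\,\delta\sigma .$$

Since $\frac d{dt}(Q/S)=PQ(S-a-d)/S^2=\chi+O(1)$, the integral of $\chi$ over the window is $1+O(h)$.

Let $D=|\delta\sigma_-|+|\delta S_-|$. Gronwall's inequality gives $|\delta\sigma|+|\delta S|\asymp D$ on the window. Thus, for $s,t$ in the window,

$$\delta\sigma(t)=\delta\sigma(s)+O(hD),\qquad \delta S(t)=\delta S(s)-\delta\sigma(s)\int_s^t(a+d)\chi+O(hD).\tag{10}$$

By (9),

$$S\,\delta I=(U-1)\delta S-(UQ+P)\delta\sigma,\qquad S\,\delta J=(V-1)\delta S+(VP+Q)\delta\sigma .$$

In the proofs of (a) and (b), we evaluate $p,q,\rho$ at $\tau$. Lemma 2.2 gives

$$\begin{aligned}\delta I_-&=\delta S_-/p-\delta\sigma_-+O(hD),& N\delta J_-&=-\delta S_-+O(hD),\\ N\delta I_+&=-\delta S_++O(hD),& \delta J_+&=\delta S_+/q+\delta\sigma_++O(hD).\end{aligned}\tag{11}$$

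(a) Transversality and the first line of (11) give $D=O(N|\delta J_-|)$, and then

$$\delta S_-=-N(1+O(h))\,\delta J_-,\qquad \delta\sigma_-=-\frac Np(1+O(h))\,\delta J_- .$$

The formula for $\delta\tau=-\delta\sigma(\tau)/\dot\sigma(\tau)$ follows from (10). The integral of $(a+d)\chi$ over the window is $p+q+\rho+O(h+\omega)$. Hence

$$\delta S_+=\frac Np\big(q+\rho+O(h+\omega)\big)\delta J_- .$$

Substituting in the second line of (11) proves (a).

(b) Here $D\asymp1$, and (10) gives $\delta\sigma_+=O(h)$ and $\delta S_+=1+O(h)$. Apply (11).

(c) Between the windows, $\frac d{dt}\delta I=-q\,\delta W$ and $\frac d{dt}\delta J=p\,\delta W$, where

$$\delta W=\frac W{W-1}\big((V+1)\delta I+(U+1)\delta J\big).$$

By Lemma 2.3, this linear system has coefficients $O(N\eta)$ on an interval of length $O(N)$. Gronwall's inequality completes the proof. □

## 3. Escape of most large solutions

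We use standard facts on almost periodic functions [3]. The Stepanov class contains the Bohr almost periodic functions and all bounded measurable periodic functions. Each function $\psi$ in it has a mean $\langle\psi\rangle$, to which its averages over $[t,t+T]$ converge uniformly in $t$.

Throughout this section we assume the following.

- **(A1)** The functions $a,d$ are bounded and Stepanov almost periodic, with means $\bar a,\bar d>0$.
- **(A2)** The variation of $a+d$ on $[t,t+1]$ is bounded uniformly in $t$.
- **(A3)** $\displaystyle\int_0^1 g(s)\,\frac{ds}s<\infty$, where $g(s)=\sup_t\operatorname{meas}\{r\in[t,t+1]:|\rho(r)|\le s\}$.

If $a,d$ have a common period, (A3) says that $\log|\rho|$ is integrable over a period. Constants may now depend on $a$ and $d$.

By (A1), the integrands in (3) decay exponentially, uniformly in $t$. Hence the bounds assumed in Section 2 hold. It also follows from (3) that a Stepanov $\varepsilon$-almost period of $a$ is a uniform $O(\varepsilon)$-almost period of $p$, and likewise for $d$ and $q$. Thus $p,q$ are Bohr almost periodic. Their means are $\bar a,\bar d$ by (4). Put

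$$m=\frac{p/\bar a}{q/\bar d},\qquad \kappa=\Big\langle\frac p{\bar a}\log m\Big\rangle=\Big\langle\frac q{\bar d}\,(m\log m-m+1)\Big\rangle .\tag{12}$$

By (A3) and (4), $m$ is not constant. The last function averaged in (12) is therefore nonnegative, Bohr almost periodic and not identically zero. Hence $\kappa>0$.

### 3.1. Arcs of solutions

Let $\phi(t)=\int_0^tp$, a bi-Lipschitz change of time. The function $f=\log m\circ\phi^{-1}$ is bounded. Its averages over intervals tend to $\kappa$, uniformly, as the lengths of the intervals tend to infinity.

The *height* of an outbreak is $Y=N/p(\tau)$. By (7), the next height satisfies

$$Y'=\int_\tau^{\tau'}q+O(\sqrt Y),\qquad \log Y'=\log Y+f(\phi(\tau))+o(1),\tag{13}$$

where $o(1)$ tends to zero uniformly as $Y\to\infty$.

**Definition 3.1.** An *arc of height $H$* is a family of solutions, parametrized by a compact interval $Z$ with $\frac12\log H\le|Z|\le2\log H$, such that for every $z\in Z$:

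(a) the time $\tau(z)=\phi^{-1}(z)$ is an outbreak at which the family is transversal;

(b) the height of this outbreak satisfies $|\log(Y(z)/H)|\le H^{-1/4}$.

We show that most of an arc splits into arcs at the next outbreak.

**Lemma 3.2.** *Consider an arc of large height $H$. Put $\theta=H^{-1/12}$ and $F(z)=\phi(\tau'(z))$. There are finitely many compact intervals $\Delta\subset Z$, called pieces, with disjoint interiors and the following properties.*

(a) *Each piece has length at most $2\theta^3$. Together they cover all but a fraction $O(\theta+g(2\theta))$ of $Z$.*

(b) *On each piece, $F$ is a diffeomorphism onto its image, and $|dF/dz|=e^{O(\theta)}|F(\Delta)|/|\Delta|$.*

(c) *The family restricted to $\Delta$ and reparametrized by $F$ is an arc. Its height $H'$ satisfies $\log H'=\log H+f(z)+o(1)$ for every $z\in\Delta$, uniformly as $H\to\infty$.*

*Proof.* Divide $Z$ into equal cells with length in $[\theta^3,2\theta^3]$. To each cell attach the image under $\phi^{-1}$ of the concentric interval three times as long. Since $h\asymp\theta^6$, this time interval contains the window of $\tau(z)$ for every $z$ in the cell.

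Call the cell *good* if, on its time interval, $|\rho|\ge\theta$ and the oscillation of $\rho$ is at most $\theta^2$.

The time intervals have bounded overlap. By (A2), the variation of $\rho$ on their union is $O(|Z|)$. Thus the oscillation condition fails for $O(|Z|\theta^{-2})$ cells, whose total length is $O(\theta|Z|)$. For every other bad cell, $|\rho|\le2\theta$ throughout its time interval. These cells have total length $O(g(2\theta)|Z|)$.

Consider a good cell. Since $p(\tau)\delta\tau=1$, Lemma 2.5(a) gives

$$\delta J_-=1+O(h),\qquad \delta I_+=O(1),\qquad \delta J_+=(1+O(\theta))\frac{H\rho(\tau)}{q(\tau)}.$$

In particular $|\delta J_+|\ge c\theta^{-11}$. By Lemma 2.5(c), the family is transversal at $\tau'$. Lemma 2.5(a), applied at $\tau'$, now yields

$$\frac{dF}{dz}=(1+O(\theta))\frac{H\rho(\tau(z))}{q(\tau(z))}.$$

So $dF/dz$ has constant sign on the cell and is constant up to a factor $e^{O(\theta)}$. The image of the cell has length at least $c\theta^{-8}$.

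Cut this image into intervals of length $\log H$, discard the remainder, and take the preimages as pieces. The discarded fraction of the cell is $O(\theta^8\log H)=O(\theta)$. This proves (a) and (b).

On a piece, $\tau$ and $\tau'$ vary by $O(\log H)$. By (13), $Y'$ varies by $O(\sqrt H)$. Let $H'\asymp H$ be any value of $Y'$ on the piece. Then $|\log(Y'/H')|=O(H^{-1/2})$. Transversality is unaffected by reparametrization, so Definition 3.1 is satisfied. The formula in (c) follows from (13). □

### 3.2. The escape theorem

Let $\mathcal E\subset(0,\infty)^2$ be the set of initial states $(P(0),Q(0))$ whose solution has a sequence of consecutive outbreaks $t_0<t_1<\cdots$ with

$$\lim_{n\to\infty}\frac1n\log S(t_n)=\kappa .$$

This is a Borel set, since large outbreaks and their successors depend continuously on the initial state.

**Theorem 3.3.** *Assume* (A1)–(A3). *In an arc of height $H_0$, the fraction of parameters whose initial state belongs to $\mathcal E$ tends to one as $H_0\to\infty$, uniformly over arcs.*

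*Proof.* We compare Lebesgue measure on the parameter interval $Z_0$ with an auxiliary random construction.

⋄ *The construction.* Suppose that an arc with interval $Z_n$ and height $H_n$ has been reached. Stop if $H_n<H_0^{1/2}e^{\kappa n/2}$. Otherwise choose $z_n$ uniformly in $Z_n$, conditionally on the past. Stop if $z_n$ is not interior to a piece. If it is interior to the piece $\Delta_n$, pass to the corresponding arc of Lemma 3.2(c).

Whenever $z_n$ is chosen, we have

$$H_n^{-1/12}\le\theta_n:=H_0^{-1/24}e^{-\kappa n/24}.$$

⋄ *The probability of stopping tends to zero.* The probability of ever missing the pieces is $O\big(\sum_n(\theta_n+g(2\theta_n))\big)$. Since $g$ is nondecreasing,

$$\sum_{n\ge0}g(2\theta_n)\le\frac{24}\kappa\int_0^{2e^{\kappa/24}\theta_0}g(s)\,\frac{ds}s .$$

By (A3), this probability tends to zero as $H_0\to\infty$.

Put $X_n=f(z_n)-|Z_n|^{-1}\int_{Z_n}f$ if $z_n$ is chosen, and $X_n=0$ otherwise. These are uniformly bounded martingale differences. Azuma's inequality [2] gives

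$$\mathbb P\Big(\Big|\sum_{k<n}X_k\Big|\ge x\Big)\le2e^{-cx^2/n}\qquad(x>0).\tag{14}$$

At every completed step, Lemma 3.2(c) and the bound $|Z_k|\ge\frac12\log H_k$ give

$$\log H_{k+1}-\log H_k=\kappa+X_k+e_k,\tag{15}$$

where $e_k\to0$ uniformly as $H_k\to\infty$. Since $H_k\ge H_0^{1/2}$, we have $|e_k|\le\kappa/4$ when $H_0$ is large.

Stopping at step $n$ because of a low height therefore requires

$$\sum_{k<n}X_k<-\frac{\kappa n}4-\frac12\log H_0 .$$

By (14), this has probability at most $2e^{-cn}H_0^{-c}$. The sum over $n$ tends to zero as $H_0\to\infty$.

Let $A$ be the event that the construction never stops. We have shown that $\mathbb P(A)\to1$. By (14) and the Borel–Cantelli lemma, $\sum_{k<n}X_k=o(n)$ almost surely. On $A$ we also have $e_k\to0$. Thus (15) gives $n^{-1}\log H_n\to\kappa$ almost surely on $A$.

⋄ *Return to Lebesgue measure.* A possible sequence $(\Delta_0,\dots,\Delta_{n-1})$ has probability $\prod_{k<n}|\Delta_k|/|Z_k|$. It determines a compact interval $C_n\subset Z_0$ which the successive maps $F$ send onto $Z_n$. Distinct sequences of length $n$ give intervals with disjoint interiors. By Lemma 3.2(b) and the chain rule,

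$$\frac{|C_n|}{|Z_0|}=e^{O(\sum_k\theta_k)}\prod_{k<n}\frac{|\Delta_k|}{|Z_k|}=e^{O(\theta_0)}\prod_{k<n}\frac{|\Delta_k|}{|Z_k|},\tag{16}$$

uniformly in $n$.

On $A$, the intervals $C_n$ decrease to a point. The solution with this parameter has consecutive outbreaks of sizes $\asymp H_n$. Almost surely on $A$, this point therefore lies in the set $B\subset Z_0$ of parameters with initial state in $\mathcal E$.

Let $\Omega\supset B$ be open. Almost surely on $A$, we have $C_n\subset\Omega$ for all large $n$. Summing (16) over the intervals contained in $\Omega$ gives

$$\mathbb P(A)=\lim_{n\to\infty}\mathbb P(A\cap\{C_n\subset\Omega\})\le e^{O(\theta_0)}\frac{|\Omega|}{|Z_0|}.$$

Taking the infimum over $\Omega$, we obtain $|B|/|Z_0|\ge e^{-O(\theta_0)}\mathbb P(A)\to1$. □

We can now prove the main result.

**Theorem 3.4.** *Assume* (A1)–(A3). *Then $\kappa>0$, and for every $x\in(0,\infty)^2$,*

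$$\lim_{R\to\infty}\frac1R\operatorname{meas}\{s\in(0,R]:sx\in\mathcal E\}=1 .$$

*Consequently,*

$$\lim_{R\to\infty}\frac{\operatorname{area}\big(\mathcal E\cap(0,R]^2\big)}{R^2}=1 .$$

*Proof.* Positivity of $\kappa$ was shown after (12). We may suppose that the components of $x$ sum to one. Consider the family with initial state $sx$ and parameter $s$. Then $S(0)=s$, and $\sigma(0)$ does not depend on $s$.

By Lemma 2.2(b), for large $s$ the time $0$ lies in the window of an outbreak $\tau(s)\to0$ of size $\asymp s$. By Lemma 2.5(b) and (c), the family is transversal at the next outbreak $\tau'(s)$. Lemma 2.5(a) then gives

$$\frac d{ds}\phi(\tau'(s))\to\frac1{q(0)}\qquad(s\to\infty).\tag{17}$$

Cut a half-line of large parameters into consecutive intervals $[s_j,s_{j+1}]$ on which $\phi(\tau')$ increases by $\log s_j$. By (13), the height of $\tau'$ varies by $O(\sqrt{s_j})$ on such an interval. After reparametrization by $\phi(\tau')$, the interval is therefore an arc of height $\asymp s_j$.

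By Theorem 3.3 and (17), the fraction of $s\in[s_j,s_{j+1}]$ with $sx\in\mathcal E$ tends to one. Since $s_{j+1}/s_j\to1$, the first limit follows. The second follows by polar coordinates and dominated convergence. □

**Corollary 3.5.** *Assume* (A1)–(A3). *Every solution starting in $\mathcal E$ satisfies*

$$\liminf_{t\to\infty}S(t)=0,\qquad \limsup_{t\to\infty}\frac{\min\{P(t),Q(t)\}}t>0 .$$

*Moreover, neither $\frac1T\int_0^TP$ nor $\frac1T\int_0^TQ$ converges as $T\to\infty$.*

*Proof.* By Lemma 2.3, $P(t_n)\asymp Q(t_n)\asymp t_{n+1}-t_n$ for large $n$. Hence $n^{-1}\log t_n\to\kappa$, and so $\limsup t_{n+1}/t_n>1$. This proves the second assertion. The first follows from Lemma 2.3(b) at the midpoints $T_n=(t_n+t_{n+1})/2$.

By (5),

$$\int_0^TP=\int_0^Tq+\log\frac{V(T)}{V(0)},\qquad \int_0^TQ=\int_0^Tp-\log\frac{U(T)}{U(0)} .$$

Along $T=t_n$, the two averages tend to $\bar d$ and $\bar a$. At $T=T_n$ we have $\log V=-I+o(1)$ and $\log U=-J+o(1)$. By (8), the averages there are

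$$\bar d\,\frac{t_n}{T_n}+o(1)\qquad\text{and}\qquad\bar a\,\frac{t_{n+1}}{T_n}+o(1).$$

Since $\limsup t_{n+1}/t_n>1$, neither average converges. □

**Remark 3.6.** Some nondegeneracy is necessary. If (A1) holds and $\rho=0$ almost everywhere, then $p/\bar a=q/\bar d$. By (5),

$$\bar aI+\bar dJ=\bar aU-\bar d\log U+\bar dV-\bar a\log V$$

is then a first integral with compact level sets, and every solution is bounded.

**Remark 3.7.** The existence of unbounded orbits does not by itself give information on their measure. For the area-preserving maps studied in [7, 8], escaping orbits exist but form a null set. Theorem 3.4 shows the opposite behavior for (2). It also contrasts with [12], where Lotka–Volterra systems with a Volterra–Lyapunov stable interaction matrix are shown to entrain globally to small almost periodic inputs.

## 4. Applications

We return to (1), so that $a=a_1-c_1u_1$ and $d=b_2+c_2u_2$. The first limit in Theorem 3.4 is invariant under rescaling the two axes. Hence both limits hold in the variables $(\zeta,\xi)$ as well.

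### 4.1. Seasonal harvesting

**Corollary 4.1.** *The conclusions of Theorem 3.4 and Corollary 3.5 hold for* (1) *in each of the following cases, provided that $c_1\langle u_1\rangle<a_1$.*

(a) *Each $u_i$ is a periodic step function with at most two values, and $u$ is not almost everywhere constant. The two periods may differ.*

(b) *The effort $u$ is Bohr almost periodic, it has a bounded holomorphic extension to a strip around $\mathbb R$, and $p/q$ is not constant.*

*In* (b), *the condition on $p/q$ is also necessary. It holds whenever $u$ is nonconstant and takes its values in a straight line.*

*Proof.* Conditions (A1) and (A2) are clear in both cases. We check (A3).

(a) Suppose that $u_1$ is nonconstant. By (3), $p$ lies strictly between the two values of $a$. By periodicity, $|a-p|\ge c>0$. Between consecutive switching times of $u$, the function $a-p$ has constant sign, and

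$$\dot\rho=q\rho-(p+q)(a-p).$$

On such an interval, $\dot\rho$ has a fixed sign and is bounded away from zero wherever $|\rho|$ is small. Thus $\{|\rho|\le s\}$ meets the interval in a set of length $O(s)$. The number of switches per unit time is bounded, so $g(s)=O(s)$.

If only $u_2$ is nonconstant, argue in the same way with $\dot\rho=(p+q)(d-q)-p\rho$.

(b) The bounded solutions $p,q$ of the two analytic Riccati equations extend boundedly and holomorphically to a narrower strip. So does the nonzero almost periodic function $\rho$.

There are $K\ge1$ and $c>0$ such that $\max_{0\le j\le K}|\rho^{(j)}(t)|\ge c$ for all $t$. Otherwise, by Montel's theorem, a sequence of translates of $\rho$ would converge locally uniformly to zero. This is impossible for a nonzero Bohr almost periodic function.

Each derivative of $\rho$ is bounded. Hence every unit interval splits into boundedly many intervals on each of which $|\rho^{(j)}|\ge c/2$ for some $j\le K$. If $j=0$, the set $\{|\rho|\le s\}$ misses this interval for small $s$. If $j\ge1$, it meets the interval in measure $O(s^{1/j})$, by the one-dimensional sublevel estimate [5]. Thus $g(s)=O(s^{1/K})$.

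Necessity is Remark 3.6. Finally, suppose that $p/q$ is constant and put $w=p/\bar a=q/\bar d$. Then

$$a=\bar aw+\dot w/w,\qquad d=\bar dw-\dot w/w .$$

A nontrivial relation $\alpha a+\alpha'd=\text{const}$ becomes

$$(\alpha-\alpha')\,\dot w/w+(\alpha\bar a+\alpha'\bar d)\,w=\text{const}.$$

If $\alpha=\alpha'$, then $w$ is constant. Otherwise $w$ solves a scalar autonomous equation, so it is monotone and, being almost periodic, constant. In both cases $u$ is constant. □

The last assertion covers a common effort $u_1=u_2$, and also the harvesting of only one species.

### 4.2. Optimal harvesting over a long horizon

Assume that $c_1<a_1$. Fix a positive initial state and prices $\mu_1,\mu_2\ge0$, not both zero. The dynamic version of the problem in [1, Section 4.1] is

$$\operatorname{Val}(T)=\sup\{\mu_1\zeta(T)+\mu_2\xi(T):\ u:[0,T]\to[0,1]^2\text{ measurable}\}.$$

Set

$$M=\max\Big\{\frac{\mu_1}{a_2},\frac{\mu_2}{b_1}\Big\},\quad \gamma=a_1c_2+b_2c_1,\quad \beta=\frac{b_2c_1}{a_1}+\frac{a_1c_2}{b_2},\quad \Lambda=\frac{a_1(b_2+c_2)}{(a_1-c_1)b_2}>1 .$$

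For every effort defined on $\mathbb R$, (3) gives $a_1-c_1\le p\le a_1$ and $b_2\le q\le b_2+c_2$. Section 2 therefore applies with constants independent of $u$.

Volterra's first integral of the unharvested system is $G=P-b_2\log P+Q-a_1\log Q$. Steering by this function is a known device; see [15]. Along solutions,

$$\dot G=\gamma-\ell,\qquad \ell=\ell_1+\ell_2\ge0,\tag{18}$$

where

$$\ell_1=c_1\big(b_2(1-u_1)+u_1P\big),\qquad \ell_2=c_2\big(a_1(1-u_2)+u_2Q\big).$$

We shall use the feedback that harvests each species only when it is rare:

$$u_1=(1-P/b_2)_+,\qquad u_2=(1-Q/a_1)_+ .\tag{19}$$

**Lemma 4.2.** *For any effort, consecutive outbreaks $\tau<\tau'$ of large sizes $N,N'$ satisfy*

$$N'\le\Lambda N+O(\sqrt N),\qquad \int_\tau^{\tau'}\ell\ge\beta\log N-O(1).$$

*If* (19) *is used at all times, both are equalities up to errors of the stated orders.*

*Proof.* The first inequality follows from (7) and the bounds on $p,q$.

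Since $P(\tau')\asymp N$ and $\dot P\le a_1P$, we have $P\ge b_2$ during the last $a_1^{-1}\log N-O(1)$ units of time before $\tau'$. There $\ell_1\ge b_2c_1$.

While $Q\ge a_1(b_2+c_2)/b_2$, we have

$$\ell_2\ge\frac{a_1c_2}{b_2}\,d\ge-\frac{a_1c_2}{b_2}\,\frac{\dot Q}Q .$$

By Lemma 2.3(b), $Q$ falls from $Q(\tau)\asymp N$ to this level before $\tau'$. Adding the two contributions proves the second inequality.

Now assume (19). Then $\ell_1\le c_1\min\{b_2,2P\}$. By Lemma 2.3(b), the windows and the first half of $[\tau,\tau']$ contribute $O(1)$ to $\int\ell_1$.

On the remaining interval, $Q=O(\eta)$ and $\dot P/P\ge(a_1-c_1)/2$. The part where $P\le b_2$ therefore contributes $O(1)$. Where $P\ge b_2$, we have $\dot P/P=a_1-O(\eta)$, so this part lasts at most $a_1^{-1}\log N+O(1)$. The symmetric argument for $Q$, with decay rate $b_2$, gives

$$\int_\tau^{\tau'}\ell\le\beta\log N+O(1).$$

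At an outbreak, $G=S+O(\log S)$. Thus (18) gives

$$N'-N=\gamma(\tau'-\tau)+O(\log N).$$

Since $b_2c_1(1-u_1)\le\ell$, (4) gives $\int_\tau^{\tau'}p=(a_1-c_1)(\tau'-\tau)+O(\log N)$.

After $\tau$ we have $Q\ge a_1$, and hence $d=b_2$, for at least $b_2^{-1}\log N-O(1)$ units of time. By (3), $q(\tau)=b_2+O(1/N)$. Now (7) yields

$$N=(a_1-c_1)b_2(\tau'-\tau)+O(\sqrt N).$$

As $\Lambda=1+\gamma/((a_1-c_1)b_2)$, we conclude that $N'=\Lambda N+O(\sqrt N)$. □

**Theorem 4.3.** *Assume that $c_1<a_1$. Then, as $T\to\infty$,*

$$\operatorname{Val}(T)=M\Big(\gamma T-\frac{\beta}{2\log\Lambda}\log^2T\Big)+O(\log T).$$

*Moreover, there is a constant $C$ such that, for all large $T$ and all $\varepsilon\ge0$, every effort with payoff at least $\operatorname{Val}(T)-\varepsilon$ satisfies*

$$\int_0^T\Big(|u(t)-(1,1)|+\min\{\zeta(t)+\xi(t),1\}\Big)dt\le C(\varepsilon+\log^2T).\tag{20}$$

*Proof.* Put $\beta_0=\beta/(2\log\Lambda)$.

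⋄ *Chains of outbreaks.* Fix a large constant $R$, and let $\tau_0$ be an outbreak of size $N_0\ge\Lambda R$. Enumerate the preceding outbreaks as $\tau_0>\tau_1>\cdots$, with sizes $N_k$. As long as these sizes are large, Lemmas 2.3(c) and 4.2 give

$$\sqrt{N_k}\le\sqrt{\Lambda N_{k+1}}+O(1),\qquad\text{so}\qquad\sqrt{N_k}\ge\sqrt{\Lambda^{-k}N_0}-O(1).$$

The last constant does not depend on $R$ or $k$. By induction, the chain continues up to $K=\lfloor\log(N_0/R)/\log\Lambda\rfloor$, with $N_k\ge\Lambda^{-k}N_0/4\ge R/4$. Summing Lemma 4.2 gives

$$\int_{\tau_K}^{\tau_1}\ell\ge\beta_0\log^2N_0-O(\log N_0).\tag{21}$$

Under (19), the reverse estimates hold as well. In that case $N_k\le4\Lambda^{-k}N_0$, and

$$\int_{\tau_K}^{\tau_0}\ell=\beta_0\log^2N_0+O(\log N_0).\tag{22}$$

The state at $\tau_K$ then lies in a fixed compact subset of $(0,\infty)^2$.

⋄ *Upper bound.* We have $G\ge S-(a_1+b_2)\log S$. Hence (18) gives $S(T)=O(T)$, and then

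$$S(T)\le\gamma T-\int_0^T\ell+O(\log T).\tag{23}$$

The payoff is at most $MS(T)$, so we may suppose that $S(T)\ge\gamma T/2$. Extend $u$ by zero outside $[0,T]$. The solution is then periodic for $t\le0$, and we take $R>4\sup_{t\le0}S(t)$.

Suppose that $\sigma(T)<0$, and follow the solution forward. While $\sigma\le0$ and $S\ge4L$, we have

$$\dot\sigma\ge S/2,\qquad \dot S\ge-dQ\ge-L^3e^\sigma S.$$

Thus $dS/d\sigma\ge-2L^3e^\sigma$, and the first outbreak $\tau_0>T$ has size at least $S(T)-2L^3$.

If $\sigma(T)\ge0$, the same argument backward, with $\dot S\le L^3e^{-\sigma}S$, gives an outbreak $\tau_0\le T$ of size at least $S(T)-2L^3$.

In both cases $\tau_1\le T$, and $\tau_K>0$ by the choice of $R$. Now (21) and (23) give the upper bound.

⋄ *Steering between bounded states.* For every compact subset of $(0,\infty)^2$ there is $T_0$ such that any two of its points can be joined in any prescribed time at least $T_0$.

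To see this, let $(P^*,Q^*)$ be the equilibrium for $u=(\frac12,\frac12)$, and consider the feedbacks

$$u=\big(\tfrac12,\tfrac12\big)\pm\tfrac12\big(\tanh(P-P^*),\tanh(Q-Q^*)\big).$$

Away from the equilibrium, the proper function $P-P^*\log P+Q-Q^*\log Q$ has negative derivative for the plus sign and positive derivative for the minus sign. Hence the compact set is brought into any given ball around the equilibrium in bounded time. This happens forward in time for the plus sign and backward in time for the minus sign.

In a sufficiently small ball, any segment traversed at constant speed in time at least one is a trajectory. Indeed, the efforts obtained by solving (2) for $u$ are close to $\frac12$. This proves the claim.

⋄ *Lower bound.* Let $N$ be large. Choose the state $(P,Q)=(N-1,1)$ if $M=\mu_1/a_2$, and $(1,N-1)$ otherwise. Its payoff is at least $M(N-1)$.

Consider the solution with feedback (19) passing through this state at time $0$. By Lemma 2.2(b), it has an outbreak $\tau_0=O(N^{-1}\log N)$ of size $N+O(\log N)$. By (18) and (22),

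$$\gamma|\tau_K|=N+\beta_0\log^2N+O(\log N).$$

Take $N=\gamma T-\beta_0\log^2T-C_1\log T$ with $C_1$ sufficiently large. Then $T-|\tau_K|\ge T_0$ for large $T$. Steer the given initial state to the state at $\tau_K$ in time $T-|\tau_K|$, and then apply (19). This proves the lower bound.

⋄ *Approximate solutions.* By (23) and the formula for $\operatorname{Val}(T)$, an $\varepsilon$-optimal effort satisfies $\int_0^T\ell\le\varepsilon/M+O(\log^2T)$. Moreover,

$$\ell\ge b_2c_1(1-u_1)+a_1c_2(1-u_2),\qquad \ell\ge c_1\min\{P,b_2\}+c_2\min\{Q,a_1\}.$$

These inequalities give (20). □

**Remark 4.4.** For positive prices, the static problem of [1] selects the effort $(0,1)$, and its value does not depend on $T$. In the dynamic problem the value grows linearly. For a fixed tolerance, (20) shows that both species are rare, and are harvested at nearly the maximal rate, outside a set of times of measure $O(\log^2T)$. Thus no coexistence equilibrium is a turnpike. This does not conflict with [18], where the static problem is determined by a running cost.

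## 5. Conclusion

We have shown that the static description of the harvested Lotka–Volterra model fails in two ways. Under (A1)–(A3), which allow arbitrarily weak seasonal forcing, most large solutions are unbounded and have no time averages. The growth exponent of their outbreaks is the relative entropy (12). When $c_1<a_1$, the optimal terminal value is attained up to $O(\log T)$ by a sequence of geometrically growing outbreaks.

Both results concern the model without self-limitation, in which a population can recover from an arbitrarily low density. Theorem 3.4 gives density one at infinity. It does not assert that almost every solution escapes, and we have not determined whether the exceptional set has finite area.
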